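\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}{\noindent{\em Proof:}\ \ }{\hfill$\blacksquare$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf A Sharp Friction Threshold for the Stability of\\
Slowly and Periodically Varying Mechanical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether stability of the frozen dynamics of a mechanical system
survives slow periodic variation when the friction is nonlinear, so that no
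frozen system is exponentially stable. We assume that the energy has a
nondegenerate minimum and a bounded logarithmic derivative in the parameter,
that the friction has degree $m>1$ and comes to leading order from a convex
dissipation function, and that the frozen frequencies satisfy a generic
condition. The resonances crossed by these frequencies define an integer
$r\ge3$, possibly infinite. Suppose that one frozen system is globally
asymptotically stable and has all its modes damped. If $m<r$, we prove
semiglobal asymptotic stability, with decay like $t^{-1/(m-1)}$, for all large
time scales outside a set of density zero. Under a growth condition the
stability is global. Conversely, for every finite $r$ and every $m\ge r$, we
construct a system whose frozen dynamics are all globally asymptotically stable
but which has a nonzero periodic solution at every large time scale.
\end{abstract}

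\section{Introduction}

We consider mechanical systems with friction
\begin{equation}\label{sys}
\dot q=H_p(x,t/\alpha),\qquad \dot p=-H_q(x,t/\alpha)-F(x,t/\alpha),
\qquad x=(q,p)\in\R^{2n},
\end{equation}
where the energy $H$ and the friction force $F$ have period $1$ in their last
argument and the time scale $\alpha>0$ is large. Near rest, the friction has
degree $m>1$ in the velocity. Examples are quadratic drag and the nonlinear
damping of resonators \cite{C26}. Replacing $t/\alpha$ by a constant $s$ gives
the {\em frozen dynamics}. LaSalle's principle often shows that these are
globally asymptotically stable. Their linearizations are conservative, however,
so they are never exponentially stable.

The freezing method infers the stability of a slowly varying system from that of
its frozen dynamics. In its usual form it requires exponential stability
\cite{GLLB18,K02}, at least on average \cite{PA02,S94}. Without this, the general
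theory only gives convergence to a neighborhood of the origin that shrinks as
$\alpha\to\infty$ \cite{H66,TMN03}. Mazenc and Malisoff \cite{MM07} obtained true
asymptotic stability for a class of systems that need not be exponentially
stable. They assume that the frozen dynamics have Lyapunov functions with
$\dot V\le-\sigma(s)V$ and $|V_s|\le c_aV$, where $\sigma$ is positive on
average. In their friction model the damping has a viscous part and the
stiffness cannot increase. Work on time-dependent nonlinear damping such as
\cite{PS93} also restricts the energy that the time variation can supply. For
(\ref{sys}), the energy will satisfy the inequalities of \cite{MM07} with
$\sigma\equiv0$, and in general no $V$ has a rate that is positive on average
(Section \ref{ex1}). Near the origin, the slow variation exchanges much more
energy with the system than the friction removes.

We show that the freezing method nevertheless has a sharp range of validity
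here. It is described by an integer $r$, the {\em pumping order}, which is
computed from the frequencies of the frozen linearizations. Under the
assumptions of Section \ref{defs}, which include a generic condition on these
frequencies, we prove that (i) if $m<r$, then stability of the frozen dynamics
implies semiglobal stability of (\ref{sys}) for all large $\alpha$ outside a set
of density zero, and (ii) if $m\ge r$, then this implication can fail for
{\em every} large $\alpha$. Since $r\ge3$, quadratic drag always falls under
(i). Cubic damping does so when $n\le2$, but not always when $n=3$.

Our tools come from Hamiltonian mechanics. Adiabatic normal forms and passage
through resonance are classical \cite{AKN06,K87}. Our Lyapunov function is a
weighted sum of actions of the kind in the Manley--Rowe relations \cite{MR56},
and our periodic solutions are dissipative relatives of those of Birkhoff and
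Lewis \cite{BL34}. For frictionless systems, it is known that slow periodic
variation keeps the action nearly constant forever in one degree of freedom,
under a twist condition \cite{A62}, and that it can pump energy in several
\cite{PT15}. To our knowledge, the threshold $m=r$ and both (i) and (ii) are new.

Section \ref{defs} contains our assumptions and two lemmas. The results are
stated in Section \ref{mains}, and Sections \ref{mainp} and \ref{conv} prove (i)
and (ii). Section \ref{ex} gives examples, and Section \ref{concl} lists some
open questions.

\section{Definitions, Assumptions, and Lemmas}\label{defs}

We set $\T=\R/\Z$, $\eps=1/\alpha$ and $s=\eps t$. A dot means $d/dt$, a prime
means $d/ds$, and $\langle f\rangle=\int_0^1f(s)\,ds$. The letters $c$ and $C$
denote positive constants that are independent of $\alpha$ and may change from
line to line. We write $f\asymp g$ if $cg\le f\le Cg$. UGAS means uniformly
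globally asymptotically stable \cite{K02}. The {\em order} of $k\in\Z^n$ is
$|k|_1=\sum_j|k_j|$.

\begin{assumption}\label{as1}
The following hold.
\begin{itemize}
\item[$A_1$] $H:\R^{2n}\times\T\to[0,\infty)$ is $C^\infty$ and proper, vanishes
exactly when $x=0$, has a positive definite Hessian in $x$ at $x=0$, and
satisfies $|H_s|\le c_aH$ for a constant $c_a$.
\item[$A_2$] $F:\R^{2n}\times\T\to\R^n$ is continuous and locally Lipschitz in
$x$, and $H_p\cdot F\ge0$. There are a real number $m>1$ and a function
$R(v,s)\ge0$, convex and positively homogeneous of degree $m+1$ in $v$ and with
continuous gradient $R_v$, such that $F=R_v(H_p,s)+o(|x|^m)$ as $x\to0$,
uniformly in $s$.
\item[$A_3$] For some $s_0$, the frozen system is globally asymptotically stable,
and $R(\dot q(t),s_0)\not\equiv0$ along each normal mode of its linearization.
\end{itemize}
\end{assumption}

The friction may thus act on only some coordinates and during only part of the
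cycle. By $A_1$, the frozen linearization has eigenvalues $\pm i\omega_j(s)$
with $\omega_j>0$. Put $\omega=(\omega_1,\dots,\omega_n)$.

\begin{assumption}\label{as2}
We have $\omega_1(s)<\dots<\omega_n(s)$ for all $s$. For each nonzero
$k\in\Z^n$, all zeros of $k\cdot\omega(s)$ are simple, and
$k\cdot\langle\omega\rangle\ne0$.
\end{assumption}

This is automatic when $n=1$. If the frequencies are distinct, then by Sard's
theorem it holds after adding almost any small constant vector to $\omega$.

\begin{definition}
A nonzero $k\in\Z^n$ is a {\em resonance} if $k\cdot\omega(s)=0$ for some $s$.
The {\em pumping order} is the least integer $r$ such that no vector
$w\in(0,\infty)^n$ is orthogonal to all resonances of order at most $r$. If there
is no such integer, then $r=\infty$.
\end{definition}

Every resonance has entries of both signs and order at least $3$. Hence $r\ge3$,
and $r=\infty$ if $n=1$. If $n=2$, then $r$ is the least integer for which there
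are two independent resonances of order at most $r$. The only ones of order $3$
are $\pm(2,-1)$, so $r\ge4$ in this case.

Complex line bundles over $\T$ are trivial, so normalized eigenvectors of the
linearization can be chosen smooth and periodic in $s$. They give linear
canonical coordinates $a\in\mathbb C^n$, which we call {\em modal}. In them,
Hamilton's equations read $\dot a_j=-i\,\partial K/\partial\bar a_j$, and the
quadratic part of $H$ is $\sum_j\omega_j|a_j|^2$. The velocity of mode $j$ is
$v_j=\partial_p(\omega_j|a_j|^2)\in\R^n$. It is a real-linear function of $a_j$
alone, and $H_p=v+O(|x|^2)$ with $v=\sum_jv_j$. The {\em type} of a monomial
$a^u\bar a^{u'}$ is $k=u-u'$. Its order is at most the degree and has the same
parity. With $\{G,K\}$ denoting the derivative of $G$ along the flow of $K$,
\begin{equation}\label{br}
\Big\{\sum_jw_j|a_j|^2,\ a^u\bar a^{u'}\Big\}=i(w\cdot k)\,a^u\bar a^{u'}.
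\end{equation}
The next two lemmas are standard in kind \cite{AKN06}. They assume $A_1$ and
Assumption \ref{as2}.

\begin{lemma}\label{nf}
Let $\ell\ge2$ and $L\ge1$ be integers, and let $\mathcal I$ be $\T$ or a compact
arc. Let $\Gamma$ be a subgroup of $\Z^n$ that contains each $k$ of order at most
$\ell$ for which $k\cdot\omega$ has a zero in $\mathcal I$. For small $\eps$ and
$s\in\mathcal I$, there is a canonical change of the modal coordinates on a fixed
ball after which the Hamiltonian is
\begin{equation}\label{nfeq}
K=\sum_j\lambda_j(s,\eps)|a_j|^2+Z+\eps^LY+O(|a|^{\ell+1}).
\end{equation}
Here $\lambda(s,0)=\omega(s)$, $Z$ is a sum of monomials of degrees $3$ to $\ell$
with types in $\Gamma$, and $Y$ is a sum of monomials of degrees $2$ to $\ell$.
All of these objects are smooth in $(a,s,\eps)$ up to $\eps=0$. The change fixes
the origin and has differential ${\rm Id}+O(\eps+|a|)$. Its linear part depends
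only on $L$ and the quadratic part of $H$, and it is linear on each open set of
values $s$ for which $H$ is quadratic near $x=0$.
\end{lemma}

\begin{proof}
Passing to modal coordinates adds a quadratic term of size $O(\eps)$ to the
Hamiltonian. Let $\Phi^\tau$ be the flow of a real polynomial $\chi$ whose
coefficients depend on $t$. The change of variables $\Phi^1$ replaces $K$ by
$K\circ\Phi^1-\int_0^1\chi_t\circ\Phi^\tau d\tau$. By (\ref{br}), a term
$g\,a^u\bar a^{u'}$ of $\chi$ cancels a term $f\,a^u\bar a^{u'}$ of $K$ to first
order if
\begin{equation}\label{hom}
\eps g'-i(k\cdot\lambda)g=f.
\end{equation}
There are no resonances of order $2$. Hence $L-1$ quadratic generators, with
$g=if/(k\cdot\omega)$, successively remove the quadratic terms of nonzero type
and of sizes $\eps,\dots,\eps^{L-1}$. This defines $\lambda$. Then treat the
degrees $3,\dots,\ell$ in turn. For a type $k\notin\Gamma$, the function
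$\varphi=k\cdot\lambda$ does not vanish on $\mathcal I$, and
$g=\sum_{j<L}(-i\eps\varphi^{-1}\partial_s)^j(if/\varphi)$ solves (\ref{hom}) up
to $O(\eps^L)$. Apart from terms $O(\eps^L)$, this step only creates terms of
higher degree. Finally, $g$ vanishes on each open set where $f$ does.
\end{proof}

\begin{lemma}\label{osc}
Let $k\ne0$, let $\varphi=k\cdot\omega+O(\eps)$ in $C^1(\T)$, and let
$f=f_0(s)+O(\eps)$ uniformly, where $f_0$ is a fixed smooth function. For all
large $\alpha$, all $G\in C^1[0,\alpha]$ and all $t_1\in[0,\alpha]$,
\[
\Big|\int_0^{t_1}f\,G\,\exp\Big(-i\int_0^t\varphi(\eps l)\,dl\Big)dt\Big|
\le C\big(\sqrt\alpha\,\sup|G|+\alpha\log\alpha\,\sup|\dot G|\big).
\]
\end{lemma}

\begin{proof}
The difference $f-f_0$ contributes at most $C\sup|G|$. Let $d(s)$ be the distance
to the finite zero set of $k\cdot\omega$, with $d=1$ if this set is empty. The
times at which $d\le\sqrt\eps$ contribute at most $C\sqrt\alpha\sup|G|$. Elsewhere
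$|\varphi|\ge cd$. One integration by parts gives boundary terms
$O(\sqrt\alpha\sup|G|)$ and an integral bounded by
$C\int_{d\ge\sqrt\eps}(d^{-2}\sup|G|+\alpha d^{-1}\sup|\dot G|)\,ds$.
\end{proof}

\section{Statement of Main Results and Remarks}\label{mains}

For global conclusions we use the following growth condition, in which $M(s)$ is
positive definite:
\begin{equation}\label{growth}
\begin{array}{c}
H=\frac12p^\top M(s)^{-1}p+U(q,s),\qquad q\cdot U_q\ge c|q|^2,\qquad
|U_q|\le C|q|,\\[.4em]
|F|\le C(1+|p|),\qquad H_p\cdot F\ge c|p|^2-C.
\end{array}
\end{equation}

\begin{theorem}\label{th1}
Let Assumptions \ref{as1} and \ref{as2} hold, and suppose that $m$ is less than
the pumping order $r$. Let $\beta>0$ be arbitrary if $m\le r-1$, and let
$0<\beta<(r-m)/(2(m+1-r))$ otherwise. Then there is a set $E\subset(0,\infty)$
with
\[
{\rm meas}\,(E\cap[\alpha,\alpha+1])=O(\alpha^{-\beta})
\]
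that has the following property. For each $\bar x>0$ there are $\alpha_0$ and $C$
such that, for all $\alpha\in[\alpha_0,\infty)\setminus E$ and all $t_0$, each
solution of (\ref{sys}) with $|x(t_0)|\le\bar x$ satisfies
\begin{equation}\label{est}
|x(t)|\le C|x(t_0)|\quad(t\ge t_0),\qquad
|x(t)|\le C(t-t_0)^{-1/(m-1)}\quad(t\ge t_0+2\alpha).
\end{equation}
If (\ref{growth}) also holds, then (\ref{sys}) is UGAS for all large
$\alpha\notin E$.
\end{theorem}

\begin{theorem}\label{th2}
Let the smooth curve $\omega:\T\to(0,\infty)^n$ satisfy Assumption \ref{as2}.
Suppose that there are linearly independent vectors $k^1,\dots,k^n\in\Z^n$ of
order at most $r$ and points $s_1,\dots,s_n$ such that
$\{k\in\Z^n:k\cdot\omega(s_\nu)=0\}=\Z k^\nu$ for each $\nu$. Let $m\ge r$. If
$m=3$, suppose also that $n=3$ and that the vectors are
\begin{equation}\label{three}
k^1=(2,-1,0),\qquad k^2=(1,1,-1),\qquad k^3=(0,2,-1).
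\end{equation}
Then there are a constant $\gamma>0$ and a smooth potential $U(q,s)$, uniformly
convex in $q$ and equal to $\frac12\sum_j\omega_j^2q_j^2+O(|q|^3)$ near $q=0$,
such that
\begin{equation}\label{cex}
\ddot q_j+U_{q_j}(q,t/\alpha)+\gamma|\dot q_j|^{m-1}\dot q_j=0,
\qquad j=1,\dots,n,
\end{equation}
has the following properties. It satisfies Assumption \ref{as1}, and all its
frozen dynamics are globally asymptotically stable. For every large $\alpha$ it
has an $\alpha$-periodic solution with $|x(t)|\asymp\alpha^{-1/2}$.
\end{theorem}

Say that (\ref{sys}) has the {\em freezing property} if there is a set $E$ of
density zero such that, for each $\bar x>0$ and all large $\alpha\notin E$, the
origin is stable and attracts every solution with $|x(t_0)|\le\bar x$.

\begin{corollary}\label{cor}
Let $m>1$, and consider systems that satisfy Assumptions \ref{as1} and \ref{as2}
with friction of degree $m$.
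\begin{itemize}
\item[(a)] Let $r\ge3$ be an integer. All such systems of pumping order $r$ have
the freezing property if and only if $m<r$.
\item[(b)] Let $n=2$, and fix a curve $\omega$ that satisfies Assumption
\ref{as2} and has pumping order $r$. All such systems with frequencies $\omega$
have the freezing property if and only if $m<r$.
\end{itemize}
\end{corollary}

We deduce the corollary from the two theorems in Section \ref{ex3}.

\begin{remark}
The constant $C$ in (\ref{est}) does not depend on $\alpha$. When $m\le r-1$, one
can take $\beta>1$, and then $E$ has finite measure. The set $E$ cannot be
omitted, even when $n=1$; see Section \ref{ex1}.
\end{remark}

\begin{remark}
Here is the heuristic behind the threshold. Resonances of order less than $r$
conserve a positive combination of the actions $|a_j|^2$, and friction reduces
this combination. At amplitude $\varrho$, crossing a resonance of order $r$
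changes it by a relative amount $\sqrt\alpha\,\varrho^{r-2}$, while friction
removes a relative amount $\alpha\varrho^{m-1}$ in each period. For most
$\alpha$, the changes can only accumulate once the nonlinear phase shift
$\alpha\varrho^2$ is of order one. At $\varrho=\alpha^{-1/2}$, the two effects
have sizes $\alpha^{(3-r)/2}$ and $\alpha^{(3-m)/2}$.
\end{remark}

\section{Proof of Theorem \ref{th1}}\label{mainp}

If $r=\infty$, replace $r$ by an integer that is at least $m+1$. In all cases we
can then fix $w\in(0,\infty)^n$ orthogonal to all resonances of order at most
$r-1$.

\subsection{Reaching a small ball}

Along solutions,
\begin{equation}\label{energy}
\frac{d}{dt}H=\eps H_s-H_p\cdot F.
\end{equation}
Thus $\tilde H=e^{-c_a\eps(t-t_0)}H$ is nonincreasing and solutions exist for all
$t\ge t_0$. Also, $H\asymp|x|^2$ on bounded sets.

\begin{lemma}\label{ball}
For each $\bar x>0$ there is $C_1$ such that, for all large $\alpha$, the
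condition $|x(t_0)|\le\bar x$ implies $|x(t)|\le C_1\eps^{1/(m-1)}$ for all
$t\ge t_0+2\alpha$.
\end{lemma}

\begin{proof}
We claim that for each bounded set there are $T,\eta>0$ such that
\begin{equation}\label{loss}
\int_t^{t+T}H_p\cdot F\ \ge\ \eta|x(t)|^{m+1}
\end{equation}
whenever $x(t)$ is in the set, $\eps\le\eta$, and $\eps t$ is within $\eta$ of
$s_0$ modulo $1$. If not, take counterexamples with $T=j$ and $\eta=1/j$, whose
initial states $x_j\ne0$ converge. If their limit is nonzero, the solutions
converge to a solution of the system frozen at $s_0$ that has constant positive
energy. This contradicts $A_3$.

If the limit is zero, divide the solutions by $|x_j|$. A subsequence converges to
a nonzero solution of the linearization frozen at $s_0$, along which
$(m+1)R(v,s_0)=v\cdot R_v(v,s_0)\equiv0$. So $v(t)$ stays in the closed convex
cone $\{R(\cdot,s_0)=0\}$. The cone also contains the time average of
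$(1+\cos(\omega_lt+\theta))v(t)$ for each $l$ and $\theta$. Since the frequencies
are distinct, these averages run through the values of $v_l/2$ along mode $l$.
Some mode is present in the solution, so this again contradicts $A_3$.

The interval $[t_0,t_0+2\alpha]$ contains at least $c\alpha$ disjoint intervals
of length $T$ to which (\ref{loss}) applies. On each of them $\tilde H$ drops by
at least $c\tilde H^{(m+1)/2}$, so $\tilde H^{-(m-1)/2}$ grows by at least a
fixed amount. Hence $H\le C\eps^{2/(m-1)}$ on $[t_0+2\alpha,t_0+4\alpha]$. For
large $\alpha$ we have $|x(t_0+2\alpha)|\le\bar x$, and we can repeat the
argument.
\end{proof}

\subsection{The exceptional set and an exact normal form}

Apply Lemma \ref{nf} with $\mathcal I=\T$, $\ell=r-1$,
$\Gamma=\{k:w\cdot k=0\}$, and an integer $L\ge r(1+\beta)$. Let
$\theta=\alpha\langle\lambda\rangle$ and
\[
E=\{\alpha:\ |e^{ik\cdot\theta}-1|<\alpha^{-\beta}\ \text{ for some $k$ with }
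0<|k|_1\le r\}.
\]
Since $d(k\cdot\theta)/d\alpha\to k\cdot\langle\omega\rangle\ne0$, the measure of
$E$ is as claimed. From now on $\alpha\notin E$ is large. We remove the term
$\eps^LY$ from (\ref{nfeq}), except for monomials that can be put in $Z$.

Let $\Psi(t)$ be the real fundamental matrix of the quadratic part of $K$. On
$[0,\alpha]$ it is within $O(\eps^{L-1})$ of the rotation generated by
$\sum_j\lambda_j|a_j|^2$. At $t=\alpha$ this rotation has eigenvalues
$e^{\pm i\theta_j}$, which are at least $\eps^\beta$ apart. So the eigenvalues of
$\Psi(\alpha)$ are simple and within $O(\eps^{L-1})$ of these. They lie on the
unit circle, because the spectrum of a real symplectic matrix is symmetric about
it. The normalized eigenvectors give a symplectic matrix
$S={\rm Id}+O(\eps^{L-1-\beta})$ that conjugates $\Psi(\alpha)$ to a rotation by
the angles $\theta_j+O(\eps^{L-1})$.

Add constants of size $O(\eps^L)$ to the $\lambda_j$ so that these angles become
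$\theta=\alpha\langle\lambda\rangle$, and let $\Psi_0(t)$ be the corresponding
rotation. Now $|e^{ik\cdot\theta}-1|\ge\eps^\beta/2$ for $0<|k|_1\le r$. The
change of variables $\Psi(t)S\Psi_0(t)^{-1}={\rm Id}+O(\eps^{L-1-\beta})$ is
symplectic and $\alpha$-periodic, and it makes the quadratic part exactly
$\sum_j\lambda_j|a_j|^2$.

For $0<|k|_1\le r$, equation (\ref{hom}) has a periodic solution with
$|g|+|\dot g|\le C\alpha^{1+\beta}\sup|f|$. We use it to remove exactly the
monomials with types outside $\Gamma$ in the degrees $3,\dots,r-1$, one degree at
a time. Each step loses a factor $\alpha^{1+\beta}$, so all generators are
$O(\eps^2)$ by the choice of $L$. We obtain $\alpha$-periodic coordinates, still
called $a$, in which
\begin{equation}\label{exact}
K=\sum_j\lambda_j|a_j|^2+Z+P+O(|a|^{r+1}).
\end{equation}
Here $Z$ has types in $\Gamma$, $P$ is homogeneous of degree $r$, and the
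remainder has gradient $O(|a|^r)$. The coefficients of $Z$ and $P$ have the form
$f_0(s)+O(\eps)$ of Lemma \ref{osc}. The total change from modal coordinates has
differential ${\rm Id}+O(\eps+|a|)$.

\subsection{The effect of friction over one period}

Let $N=\sum_jw_j|a_j|^2$ in these coordinates. Consider a nonzero solution on
$[0,\alpha]$ that satisfies $|x|\le C_1\eps^{1/(m-1)}$, and put
$\varrho=|a(0)|$. The $o(\cdot)$ terms below are uniform over such solutions as
$\alpha\to\infty$. By (\ref{energy}), $|\dot H|\le C\eps H$, so
$|a(t)|\asymp\varrho$ on $[0,\alpha]$. With $m_*=\min\{m,2\}$, we have
\begin{equation}\label{adot}
\dot a_j=-i\lambda_ja_j+O(\varrho^{m_*}).
\end{equation}
By (\ref{br}), $\{N,Z\}=0$. Since $m<r$, the remainder in (\ref{exact})
contributes $o(\varrho^{m+1})$ to $\dot N$. Therefore
\begin{equation}\label{Ndot}
\dot N=\{N,P\}-D(a,s)+o(\varrho^{m+1}),\qquad
D=\sum_j\frac{w_j}{\omega_j}\,v_j\cdot R_v(v,s).
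\end{equation}

The function $D$ can be negative. We average it over the $n$ arguments of
$a_1,\dots,a_n$, and denote this average by a superscript ${\rm av}$. By
convexity, $v_j\cdot R_v(v,s)\ge v_j\cdot R_v(v-v_j,s)$, and the right side has
zero mean over the argument of $a_j$. So each $(v_j\cdot R_v)^{\rm av}$ is
nonnegative. By homogeneity and Jensen's inequality,
\[
D^{\rm av}\ \ge\ c\,(v\cdot R_v)^{\rm av}\ =\ c(m+1)R(v,s)^{\rm av}
\ \ge\ c\max_jR(v_j,s)^{\rm av}.
\]
Hence $D^{\rm av}\ge0$ everywhere, and $A_3$ gives $D^{\rm av}\ge c|a|^{m+1}$ for
$s$ near $s_0$.

Next we show that $\int_0^\alpha(D-D^{\rm av})\,dt=o(\alpha\varrho^{m+1})$. By
homogeneity we can work with $\hat a=a/\varrho$, which stays in a fixed spherical
shell. There $D$ is a uniform limit of polynomials in $\hat a$ and its conjugate
with coefficients smooth in $s$. It therefore suffices to show that
$f(s)\mathcal M(\hat a)$ has mean $o(1)$ over $[0,\alpha]$ for each monomial
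$\mathcal M$ of type $k\ne0$. By approximation in $L^1$, we may assume that $f$
vanishes near the finitely many zeros of $k\cdot\omega$. Then (\ref{adot}) gives
$f\mathcal M=\frac d{dt}\big(if\mathcal M/(k\cdot\omega)\big)+o(1)$, which proves
the assertion. Integrating (\ref{Ndot}), we get a constant $c_0>0$ such that
\begin{equation}\label{period}
N(a(\alpha))-N(a(0))\ \le\ \int_0^\alpha\{N,P\}\,dt-c_0\alpha\varrho^{m+1}.
\end{equation}

\subsection{A Lyapunov function for the period map}

Put $\Theta(t)=\int_0^t\lambda(\eps l)\,dl$ and $b_j=e^{i\Theta_j}a_j$. Then
$\dot b=O(\varrho^{m_*})$ by (\ref{adot}). By (\ref{br}),
\[
\{N,P\}=\sum_{\mathcal M}f_{\mathcal M}\,e^{-ik\cdot\Theta}\mathcal M(b),
\]
where $\mathcal M$ runs over monomials of degree $r$ whose types $k$ are nonzero.
Lemma \ref{osc} gives
\begin{equation}\label{pump}
\Big|\int_0^\alpha\{N,P\}\,dt\Big|\le
C\sqrt\alpha\,\varrho^r+C\alpha\varrho^{r-1+m_*}\log\alpha.
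\end{equation}
The last term is $o(\alpha\varrho^{m+1})$, because $r-1+m_*>m+1$ and $\varrho$ is
at most a positive power of $\eps$. If $m\le r-1$, the first term is also
$o(\alpha\varrho^{m+1})$. In that case $W=N$ satisfies
\begin{equation}\label{dec}
W\asymp|a|^2,\qquad
W(a(\alpha))-W(a(0))\le-\tfrac12c_0\alpha\varrho^{m+1}.
\end{equation}

Now let $r-1<m<r$, so that $m_*=2$. By the restriction on $\beta$, we can choose
$\kappa$ slightly less than $1/(2(m+1-r))$ such that
\begin{equation}\label{kappa}
\beta<\kappa(r-m),\qquad \beta<\kappa-\tfrac12.
\end{equation}
If $\varrho>\eps^\kappa$, then $\sqrt\alpha\varrho^r=o(\alpha\varrho^{m+1})$, and
(\ref{dec}) again holds with $W=N$.

Suppose instead that $\varrho\le C_2\eps^\kappa$, where $C_2$ is any fixed
constant. The cubic monomials of $K$ have nonzero types. So the quadratic terms
of $\dot b$ carry factors $e^{-ik\cdot\Theta}$ with $k\ne0$, and the other terms
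are $O(\varrho^3+\varrho^m)$. Apply Lemma \ref{osc} to the quadratic terms. Since
$\sqrt\alpha\,\varrho\log\alpha\to0$, we get
\[
\sup_{[0,\alpha]}|b(t)-b(0)|\le C\varrho\Delta,\qquad
\Delta=\sqrt\alpha\,\varrho+\alpha\varrho^{m-1}.
\]
Let $c_{\mathcal M}=\int_0^\alpha f_{\mathcal M}e^{-ik\cdot\Theta}dt$, which is
$O(\sqrt\alpha)$. Lemma \ref{osc} with $G=\mathcal M(b(t))-\mathcal M(b(0))$
gives
\[
\int_0^\alpha\{N,P\}\,dt=\sum_{\mathcal M}c_{\mathcal M}\mathcal M(a(0))
+O(\sqrt\alpha\,\varrho^r\Delta)+o(\alpha\varrho^{m+1}).
\]
Define the real polynomial
\[
Q(a)=\sum_{\mathcal M}\frac{c_{\mathcal M}}{1-e^{-ik\cdot\theta}}\,\mathcal M(a).
\]
Its coefficients are $O(\alpha^{1/2+\beta})$. Since
$a_j(\alpha)=e^{-i\theta_j}a_j(0)+O(\varrho\Delta)$,
\[
Q(a(\alpha))-Q(a(0))=-\sum_{\mathcal M}c_{\mathcal M}\mathcal M(a(0))
+O(\alpha^{1/2+\beta}\varrho^r\Delta).
\]
By (\ref{kappa}) and $r\ge3$,
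\[
\frac{\alpha^{1/2+\beta}\varrho^r\Delta}{\alpha\varrho^{m+1}}
=\alpha^\beta\varrho^{r-m}+\alpha^{1/2+\beta}\varrho^{r-2}\ \longrightarrow\ 0.
\]
The same limit shows that $Q=o(N)$. Thus (\ref{period}) gives (\ref{dec}) with
$W=N+Q$.

To finish, follow a solution at the multiples of $\alpha$ after $t_0+2\alpha$,
where Lemma \ref{ball} applies. Use $W=N$, but if $m>r-1$, switch to $W=N+Q$ the
first time that $|a|\le\eps^\kappa$. Since $W$ then decreases and
$N/2\le W\le2N$, the later values satisfy $|a|\le C_2\eps^\kappa$ with
$C_2=2(\max w_j/\min w_j)^{1/2}$. By (\ref{dec}), $W^{-(m-1)/2}$ starts at a value
of at least $c\alpha$ and grows by at least $c\alpha$ in each period. The switch
changes it by at most a fixed factor. On each time interval of length $3\alpha$,
the energy grows by at most the factor $e^{3c_a}$. These facts give (\ref{est}).

Under (\ref{growth}), we have $H\asymp|x|^2$ globally. For a small $\eta>0$, put
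$V=H+\eta\,q\cdot p$. Then
\[
\dot V\le c_a\eps H-c|p|^2+C+\eta\big(C|p|^2-c|q|^2+C|q|(1+|p|)\big)\le-cV+C
\]
for large $\alpha$. So solutions enter a fixed ball, uniformly on bounded sets of
initial states. Together with (\ref{est}) for that ball, this gives the UGAS
property. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th2}}\label{conv}

\subsection{The system and its normal form}

The hypotheses imply that the points $s_\nu$ are distinct, that each $k^\nu$ is
primitive, and that $d_\nu=|k^\nu|_1\ge3$. Choose disjoint compact arcs
$\mathcal I_0,\dots,\mathcal I_n$ as follows. No resonance of order at most $r+1$
occurs on $\mathcal I_0$. For $\nu\ge1$, the arc $\mathcal I_\nu$ is centered at
$s_\nu$, and the only such resonances on it are multiples of $k^\nu$, occurring
at $s_\nu$. After shifting $s$, we may assume that the arcs lie in $(0,1)$. Take
smooth functions $\chi_\nu$ supported in their interiors, with
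$\langle\chi_0\rangle=1$ and $\chi_\nu(s_\nu)=1$ for $\nu\ge1$. For
$\mu\in(0,1]$, let $\gamma=\mu^2$ and
\[
U=\frac12\sum_j\omega_j^2q_j^2+\zeta(q)\Big[\frac{\chi_0(s)}3\sum_j\omega_j^2q_j^4
+\mu\sum_{\nu=1}^n\chi_\nu(s)\prod_jq_j^{|k_j^\nu|}\Big].
\]
Here $\zeta$ is a bump function equal to $1$ near $0$, rescaled to have such a
small support that $U$ is uniformly convex for all $\mu\le1$. Then $A_1$ and
$A_2$ hold, and LaSalle's principle gives $A_3$ for every $s_0$.

We will fix $\mu$ small and then take $\alpha$ large. The constants in the
$O(\cdot)$ terms below do not depend on $\mu$, provided that $\alpha$ exceeds a
threshold depending on $\mu$.

The modal coordinates are $a_j=(\omega_j^{1/2}q_j+i\omega_j^{-1/2}p_j)/\sqrt2$.
Apply Lemma \ref{nf} on each arc with $\ell=r+1$ and $L=r$, taking $\Gamma=\{0\}$
on $\mathcal I_0$ and $\Gamma=\Z k^\nu$ on $\mathcal I_\nu$. Between the arcs,
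use the linear part of the change. By the last assertion of the lemma, the pieces
form one smooth periodic change of variables. On $\mathcal I_0$,
\[
Z=\tfrac12\chi_0\sum_j|a_j|^4+O(\eps|a|^4+|a|^6).
\]
On $\mathcal I_\nu$, the first nonlinear generator has degree $d_\nu$ and size
$O(\mu)$. The product $\prod_j(a_j+\bar a_j)^{|k_j^\nu|}$ has no term of type $0$,
because $k^\nu$ has an odd entry. Hence
\[
Z=\mu g_\nu(s)\,{\rm Re}\,\mathcal M_\nu(a)+O(\mu\eps|a|^{d_\nu})
+O(\mu^2|a|^{2d_\nu-2}).
\]
Here $\mathcal M_\nu$ is the monomial of degree $d_\nu$ and type $k^\nu$, and
$g_\nu=2\chi_\nu\prod_j(2\omega_j)^{-|k_j^\nu|/2}$.

Write $a_j=\sqrt{\eps I_j}\,e^{-i\phi_j}$ with $I\in[1,20]^n$ and $\phi\in\R^n$.
In the time $s$, the Hamiltonian is $\alpha^2K$, so a term of degree $d$ acquires
the factor $\alpha^{2-d/2}$. Set
\[
\psi_\nu=k^\nu\cdot\phi,\quad A_\nu(I)=\prod_jI_j^{|k_j^\nu|/2},\quad
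\delta_\nu=\mu\alpha^{(3-d_\nu)/2},\quad
e_\alpha=\mu^2\alpha^{(3-m)/2}+\alpha^{1-r/2}.
\]
The equations become
\begin{equation}\label{scaled}
\begin{array}{rcl}
I'&=&\displaystyle\sum_{\nu=1}^n\delta_\nu k^\nu
\big[\sqrt\alpha\,g_\nu A_\nu(I)\sin\psi_\nu+O(\sqrt\eps)\big]+O(e_\alpha)
\ =:\ G(I,\phi,s),\\[1.2em]
\phi'&=&\displaystyle\alpha\lambda+\chi_0I+\sum_{\nu=1}^n\delta_\nu\sqrt\alpha\,
g_\nu\nabla A_\nu(I)\cos\psi_\nu+O(\mu).
\end{array}
\end{equation}
The error inside the bracket is a scalar. Indeed, $Z$ moves $I$ only along
$k^\nu$ on $\mathcal I_\nu$, and not at all on $\mathcal I_0$. The error terms of
$Z$ on $\mathcal I_\nu$ have scaled size $O(\delta_\nu\sqrt\eps)$, except for the
quartic terms when $d_\nu=3$. Those have size $O(\mu^2)$ and type $0$, so they do
not move $I$. The term $O(e_\alpha)$ collects the friction and the last two terms
of (\ref{nfeq}). Since $m\ge r\ge d_\nu$,
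\begin{equation}\label{small}
e_\alpha/\delta_\nu=O(\mu).
\end{equation}

For $\tau\in[0,1]$, multiply every term on the right of (\ref{scaled}) by $\tau$,
except $\alpha\lambda+\chi_0I$. Let $(I,\phi)$ be the solution of the resulting
system with initial value $(I_0,\phi_0)$ at $s=0$, where $I_0\in[5,14]^n$. The
estimates in the next lemma are uniform in $\tau$.

\subsection{Passage through a resonance}

Put
\[
X_\nu=\int_{\mathcal I_\nu}\sqrt\alpha\,g_\nu A_\nu(I)\sin\psi_\nu\,ds,\qquad
\tilde\psi_\nu=\psi_\nu(s_\nu)+\frac\pi4\,{\rm sgn}\,(k^\nu\cdot\omega'(s_\nu)).
\]
We write $\partial_k=k\cdot\nabla_I$. If $d_\nu=3$, then $A_\nu^2$ is a cubic
polynomial, so $\partial_{k^\nu}^2\nabla(A_\nu^2)$ is a constant vector.

\begin{lemma}\label{pass}
For small $\mu$ and large $\alpha$, we have $I(s)=I_0+O(\mu)$ on $[0,1]$, and
\begin{align}
X_\nu&=c_\nu A_\nu(I_0)\sin\tilde\psi_\nu+O(\mu^{1/3}),\label{jump}\\
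\phi(1)-\phi_0&=\alpha\langle\lambda\rangle+I_0
+\tau^3\mu^3\log\alpha\sum_\nu X_\nu\mathbf m_\nu+O(\mu).\label{phase}
\end{align}
Here $c_\nu>0$ and $\mathbf m_\nu\in\R^n$ are constants. If $d_\nu\ge4$, then
$\mathbf m_\nu=0$. If $d_\nu=3$, then $\mathbf m_\nu$ is a nonzero multiple of
$\partial_{k^\nu}^2\nabla(A_\nu^2)$.
\end{lemma}

\begin{proof}
Work on one arc, shift it to $[-h,h]$, and drop the index $\nu$. Let
$\delta=\tau\delta_\nu\le\mu$, $\varphi=k\cdot\lambda$,
$\varphi_1=k\cdot\omega'(0)\ne0$ and $\vartheta=\phi-\alpha\int_0^s\lambda$. Then
$\psi=k\cdot\vartheta+\alpha\int_0^s\varphi$, and while $I\in[1,20]^n$,
\begin{equation}\label{win}
I'=\delta\sqrt\alpha\,gAk\sin\psi+O(\mu),\qquad
\vartheta'=\delta\sqrt\alpha\,g\nabla A\cos\psi+O(\mu).
\end{equation}
Also $\varphi=\varphi_1s+O(s^2+\eps)$, and $|\varphi|\ge c|s|$ for
$|s|\ge\sqrt\eps$.

Let $B(I)$ be $A$ or one of its partial derivatives. Let $J$ be a subinterval at
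distance $\sigma\ge\sqrt\eps$ from $0$. We claim that
\begin{equation}\label{outer}
\int_J\sqrt\alpha\,gBe^{i\psi}ds=-\frac\delta2\int_J\frac{g^2}{\varphi}\,
\partial_k(AB)\,ds+O\Big(\frac{\sqrt\eps}\sigma+\sqrt\eps\log\alpha\Big).
\end{equation}
Integrate the factor $\exp(i\alpha\int_0^s\varphi)$ by parts. The boundary terms
and the term containing $(g/\varphi)'$ are $O(\sqrt\eps/\sigma)$. The errors in
(\ref{win}) contribute $O(\sqrt\eps\log\alpha)$. What remains is
\[
-\delta\int_J\frac{g^2}{i\varphi}\,e^{i\psi}
\big(A\,\partial_kB\,\sin\psi+iB\,\partial_kA\,\cos\psi\big)ds.
\]
The part of this integrand that is independent of $\psi$ gives the main term of
(\ref{outer}). The rest carries the factor $e^{2i\psi}$. Since
$|I'|+|\vartheta'|\le C\sqrt\alpha$, a second integration by parts bounds its
integral by
$C\eps/\sigma^2+C\int_J(\eps|s|^{-3}+\sqrt\eps\,s^{-2})ds=O(\sqrt\eps/\sigma)$.
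This proves the claim.

The main term of (\ref{outer}) is real. Taking imaginary parts gives
\begin{equation}\label{tail}
\int_J\sqrt\alpha\,gA\sin\psi\,ds=O(\sqrt\eps/\sigma+\sqrt\eps\log\alpha).
\end{equation}
The interval $|s|\le\sqrt\eps$ contributes $O(1)$ to the same integral. So $X$ is
bounded and $I$ changes by $O(\mu)$ on the arc. Elsewhere $I'=O(\mu)$. Hence
$I=I_0+O(\mu)$, and $I$ stays in $[1,20]^n$.

To prove (\ref{jump}), let $u_0=\mu^{-1/3}$. By (\ref{tail}), the region
$|s|\ge u_0\sqrt\eps$ contributes $O(1/u_0)$ to $X$. In the remaining region, $I$
and $\vartheta$ vary by $O(\mu u_0)$. With $s=u\sqrt\eps$, this region
contributes
\[
g(0)A(I(0))\,{\rm Im}\Big(e^{i\psi(0)}\int_{-u_0}^{u_0}e^{i\varphi_1u^2/2}du\Big)
+O(\mu u_0^2).
\]
The integral equals
$\sqrt{2\pi/|\varphi_1|}\,e^{i\pi\,{\rm sgn}(\varphi_1)/4}+O(1/u_0)$, and
(\ref{jump}) follows.

For the angles, let $\mathcal B=\frac12\partial_k\nabla(A^2)$. For
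$|s|\ge\sqrt\eps$ we have $g^2/\varphi=g(0)^2/(\varphi_1s)+O(1)$. So (\ref{win})
and the real part of (\ref{outer}) give
\[
\vartheta(h)-\vartheta(-h)=-\frac{\delta^2g(0)^2}{2\varphi_1}
\int_{\sqrt\eps}^h\frac{\mathcal B(I(s))-\mathcal B(I(-s))}{s}\,ds+O(\mu).
\]
If $d\ge4$, then $\delta^2\log\alpha\to0$, and the right side is $O(\mu)$. If
$d=3$, then $\delta=\tau\mu$ and $\mathcal B$ is affine. By (\ref{win}) and
(\ref{tail}),
\[
I(s)-I(-s)=\delta Xk+O(s+\sqrt\eps/s+\sqrt\eps\log\alpha).
\]
The last integral is therefore
$\frac12\delta X\log\alpha\ \partial_k\mathcal B+O(1)$. Summing over the arcs and
using $\int_0^1\chi_0I\,ds=I_0+O(\mu)$, we obtain (\ref{phase}).
\end{proof}

\subsection{The periodic solution when $m>3$}

Choose $I^*\in[2\pi,4\pi)^n$ with
$\alpha\langle\lambda\rangle+I^*\in2\pi\Z^n$. Define continuous $\R^n$-valued
functions $\Xi$ and $\Upsilon$ of $(\tau,I_0,\phi_0)$ by
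\[
\int_0^1G(I,\phi,s)\,ds=\sum_\nu\delta_\nu\Xi_\nu k^\nu,\qquad
\Upsilon=\phi(1)-\phi_0-\alpha\langle\lambda\rangle-I^*.
\]
A zero of $(\Xi,\Upsilon)$ with $\tau=1$ gives an $\alpha$-periodic solution of
(\ref{cex}) with $|x|\asymp\sqrt\eps$. By (\ref{scaled}) and the independence of
the $k^\nu$,
\begin{equation}\label{Xi}
\Xi_\nu=X_\nu+O(\sqrt\eps+e_\alpha/\delta_\nu)
=c_\nu A_\nu(I_0)\sin\tilde\psi_\nu+O(\mu^{1/3}),
\end{equation}
where we used (\ref{small}) and (\ref{jump}). Consider the set
\[
\mathcal O=\{(\tau,I_0,\phi_0):\ \max_j|I_{0j}-I^*_j|<1,\ \
\max_\nu|\tilde\psi_\nu|<1\}.
\]
It is relatively open in $[0,1]\times\R^{2n}$. It is bounded, because each
$\tilde\psi_\nu-k^\nu\cdot\phi_0$ is bounded for fixed $\alpha$.

Suppose that $\Xi=0$ at a point of the closure of $\mathcal O$. Then (\ref{Xi})
gives $\tilde\psi_\nu=O(\mu^{1/3})$ and
$\delta_\nu X_\nu=O(\sqrt\eps+e_\alpha)$. Since $m>3$, we have
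$e_\alpha\log\alpha\to0$. Only indices with $\delta_\nu=\mu$ contribute to the
sum in (\ref{phase}), so $\Upsilon=I_0-I^*+O(\mu)$. For small $\mu$, the map
$(\Xi,\Upsilon)$ thus has no zero on the relative boundary of $\mathcal O$. By
homotopy invariance \cite{LS34}, its Brouwer degree on the slice of $\mathcal O$
at $\tau$ is independent of $\tau$.

At $\tau=0$ we have $I\equiv I_0$, and $(I_0,\tilde\psi)$ are affine coordinates
in which the slice is a box. In them, $(\Xi,\Upsilon)$ is within $O(\mu^{1/3})$
of the map $\big((c_\nu A_\nu(I_0)\sin\tilde\psi_\nu)_\nu,\ I_0-I^*\big)$, which
has degree $\pm1$. So there is a zero at $\tau=1$.

\subsection{The periodic solution when $m=3$}

Now all $\delta_\nu$ equal $\mu$, and the logarithm in (\ref{phase}) is the
dominant term. For the vectors (\ref{three}), the $A_\nu^2$ are $I_1^2I_2$,
$I_1I_2I_3$ and $I_2^2I_3$. The vectors $\partial_{k^\nu}^2\nabla(A_\nu^2)$ are
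\[
(-8,8,0),\qquad(-2,-2,2),\qquad(0,-8,8).
\]
They are independent, so the matrix $\mathbf M$ defined by
$\mathbf Mk^\nu=\mathbf m_\nu$ is invertible.

The friction contributes $-4\mu^2\omega_jI_j^2\sin^4\phi_j+o(1)$ to $G_j$. Since
$\phi_j'=\alpha\omega_j+O(\sqrt\alpha)$ and $I'=O(\sqrt\alpha)$, an integration
by parts lets us replace $\sin^4\phi_j$ by its mean $3/8$ in $\int_0^1G_j\,ds$,
with an error $o(1)$. The other error terms in $G$ are $o(1)$. Hence $\Xi=0$
implies
\[
\mu\sum_\nu X_\nu k^\nu=\mu^2\big(\mathcal D(I_0)+O(\mu)\big),\qquad
\mathcal D_j(I)=\tfrac32\langle\omega_j\rangle I_j^2.
\]
Let $\Lambda=\mu^4\log\alpha$ and $I^*=(10,10,10)$. Choose $z\in\Z^3$ with
$\alpha\langle\lambda\rangle+\Lambda\mathbf M\mathcal D(I^*)-2\pi z=O(1)$, and
replace $\Upsilon$ by
\[
\Upsilon=\Lambda^{-1}\big(\phi(1)-\phi_0-2\pi z\big)
+(1-\tau^3)\,\mathbf M\mathcal D(I_0).
\]
Zeros of $(\Xi,\Upsilon)$ with $\tau=1$ still give periodic solutions. Since
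$\Lambda\to\infty$, (\ref{phase}) shows that
\[
\Upsilon=\mathbf M\big(\mathcal D(I_0)-\mathcal D(I^*)\big)+O(\mu)
\]
whenever $\Xi=0$ or $\tau=0$. The map $\mathbf M\mathcal D$ is a diffeomorphism
from $(0,\infty)^3$ onto its image. The degree argument above therefore applies
without further change. \hfill$\blacksquare$

\section{Examples}\label{ex}

\subsection{A spring with slowly varying stiffness}\label{ex1}

Let $k$ and $\sigma$ be smooth positive functions of period $1$, and consider
\begin{equation}\label{spring}
\ddot q+k(t/\alpha)\,q+\sigma(t/\alpha)\,\frac{\dot q^3}{1+\dot q^2}=0.
\end{equation}
Unlike the friction model of \cite{MM07}, this one has no viscous term, and its
stiffness can increase. Assumptions \ref{as1} and \ref{as2} and condition
(\ref{growth}) hold, with $m=3$ and $r=\infty$. By Theorem \ref{th1}, the system
is UGAS for all $\alpha>0$ outside a set of finite measure.

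That set can be unbounded. For $k(s)=2+\cos2\pi s$, the linearization is the
Mathieu equation $q''+\alpha^2(2+\cos2\pi s)q=0$. Its periodic and antiperiodic
eigenvalues $\alpha^2$ form infinitely many pairs that tend to infinity, and the
equation has a multiplier outside the unit circle strictly between the members of
each pair \cite[Chapter 8]{CL55}. The two members are distinct, since by Ince's
theorem a Mathieu equation with nonconstant coefficient cannot have two
independent solutions of period $1$ or $2$ \cite{MW66}. So (\ref{spring}) is
unstable for an unbounded set of $\alpha$. In particular, no function $V$
satisfies the hypotheses of \cite{MM07} for this system, since these would give
the UGAS property for all large $\alpha$.

\subsection{Two masses and one damper}

Take two unit masses with potential
$U=\frac12k_1(s)q_1^2+\frac12k_2(s)(q_2-q_1)^2$ and friction
$F=(0,|\dot q_2|^{m-1}\dot q_2)$, where $k_1$ and $k_2$ are smooth, positive and
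periodic. The frequencies are distinct, and both modes move the second mass. A
frozen solution with $\dot q_2\equiv0$ is zero, so LaSalle's principle gives
$A_3$. Suppose that Assumption \ref{as2} holds. Since $r\ge4$, the freezing
property holds for all $m<4$. For $m\le3$, which includes quadratic drag and
cubic damping, the exceptional set can be chosen to have finite measure.

\subsection{Every pumping order occurs: proof of Corollary \ref{cor}}\label{ex3}

Sufficiency of $m<r$ follows from Theorem \ref{th1}. For necessity it is enough
to verify the hypotheses of Theorem \ref{th2}, since its periodic solutions lie
in the unit ball and do not converge to zero.

In part (b), we may assume that $r$ is finite, so $4\le r\le m$. There are two
independent resonances of order at most $r$, and we may take them to be
primitive. At each $s$ the integer relations among the two frequencies form a
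group of rank at most one. So Theorem \ref{th2} applies.

For part (a) with $r\ge4$, take a small irrational $\eta>0$ and
\[
\omega_1=1,\qquad
\omega_2(s)=r-\tfrac32+\eta+\big(\tfrac12+2\eta\big)\cos2\pi s.
\]
The mean and the extreme values $r-2-\eta$ and $r-1+3\eta$ of $\omega_2$ are
irrational, so Assumption \ref{as2} holds. The resonances of order at most $r$
are $\pm(r-2,-1)$ and $\pm(r-1,-1)$, of orders $r-1$ and $r$. Hence the pumping
order is $r$, and part (b) applies.

For $r=3$, take a smooth closed curve in $\{0<\omega_1<\omega_2<\omega_3\}$ that
crosses the planes $\omega_2=2\omega_1$, $\omega_3=\omega_1+\omega_2$ and
$\omega_3=2\omega_2$ transversally. After almost any small translation,
Assumption \ref{as2} holds. Moreover, no two independent integer relations then
hold at the same $s$, because a smooth plane curve has measure zero. The vectors
(\ref{three}) are independent and primitive. So the pumping order is $3$, and
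Theorem \ref{th2} applies for every $m\ge3$. \hfill$\blacksquare$

\section{Conclusion}\label{concl}

For the periodically varying mechanical systems considered here, the freezing
method remains valid without exponential stability, at all large time scales
outside a set of density zero, when the degree of the friction is less than the
pumping order. The proof replaces the energy by a weighted sum of actions. For
each finite pumping order, the conclusion can fail at every large time scale once
the degree of the friction reaches that order.

Several questions remain. Theorem \ref{th2} constructs particular nonlinearities,
and we do not know whether failure is typical when $m\ge r$. For $n\ge3$, we have
shown that the threshold is sharp for the class of systems of a given pumping
order, but not for each individual frequency curve. We do not claim that the
bound on $\beta$ is optimal. Multiple frequencies and quasiperiodic slow
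variation are not covered.

\begin{thebibliography}{999999}

\bibitem[A]{A62} V.I. Arnold, On the behavior of an adiabatic invariant under
slow periodic variation of the Hamiltonian, {\em Soviet Math. Dokl. 3} (1962),
136--140.

\bibitem[AKN]{AKN06} V.I. Arnold, V.V. Kozlov, and A.I. Neishtadt,
{\em Mathematical Aspects of Classical and Celestial Mechanics, Third Edition},
Springer, Berlin, 2006.

\bibitem[BL]{BL34} G.D. Birkhoff and D.C. Lewis, On the periodic motions near a
given periodic motion of a dynamical system, {\em Ann. Mat. Pura Appl. 12}
(1934), 117--133.

\bibitem[CH]{C26} P.Y. Chan, L. Huang, X. Dong, M.I. Dykman, and H.B. Chan,
Multibranched parametric resonance and swallowtail catastrophe in
electromechanical oscillators with nonlinear friction, arXiv:2607.27242, 2026.

\bibitem[CL]{CL55} E.A. Coddington and N. Levinson, {\em Theory of Ordinary
Differential Equations}, McGraw-Hill, New York, 1955.

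\bibitem[GLLB]{GLLB18} X. Gao, D. Liberzon, J. Liu, and T. Ba\c{s}ar, Unified
stability criteria for slowly time-varying and switched linear systems,
{\em Automatica 96} (2018), 110--120.

\bibitem[H]{H66} F.C. Hoppensteadt, Singular perturbations on the infinite
interval, {\em Trans. Amer. Math. Soc. 123} (1966), 521--535.

\bibitem[Ke]{K87} J. Kevorkian, Perturbation techniques for oscillatory systems
with slowly varying coefficients, {\em SIAM Review 29} (1987), 391--461.

\bibitem[Kh]{K02} H. Khalil, {\em Nonlinear Systems, Third Edition}, Prentice
Hall, 2002.

\bibitem[LS]{LS34} J. Leray and J. Schauder, Topologie et \'equations
fonctionnelles, {\em Ann. Sci. \'Ecole Norm. Sup. 51} (1934), 45--78.

\bibitem[MW]{MW66} W. Magnus and S. Winkler, {\em Hill's Equation}, Interscience,
New York, 1966.

\bibitem[MR]{MR56} J.M. Manley and H.E. Rowe, Some general properties of
nonlinear elements, Part I: General energy relations, {\em Proc. IRE 44} (1956),
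904--913.

\bibitem[MM]{MM07} F. Mazenc and M. Malisoff, Further results on Lyapunov
functions for slowly time-varying systems, {\em Mathematics of Control, Signals,
and Systems 19} (2007), 1--21; arXiv:math/0611883.

\bibitem[PT]{PT15} T. Pereira and D. Turaev, Exponential energy growth in
adiabatically changing Hamiltonian systems, {\em Phys. Rev. E 91} (2015), 010901.

\bibitem[PA]{PA02} J. Peuteman and D. Aeyels, Exponential stability of slowly
time-varying nonlinear systems, {\em Mathematics of Control, Signals, and
Systems 15} (2002), 202--228.

\bibitem[PS]{PS93} P. Pucci and J. Serrin, Precise damping conditions for global
asymptotic stability for nonlinear second order systems, {\em Acta Math. 170}
(1993), 275--307.

\bibitem[S]{S94} V. Solo, On the stability of slowly time-varying linear systems,
{\em Mathematics of Control, Signals, and Systems 7} (1994), 331--350.

\bibitem[TMN]{TMN03} A.R. Teel, L. Moreau, and D. Ne\v{s}i\'c, A unified
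framework for input-to-state stability in systems with two time scales,
{\em IEEE Trans. Automatic Control 48} (2003), 1526--1544.

\end{thebibliography}
\end{document}
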